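\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Optimal Unbiased Prediction for Sequential Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how nearly unbiased sequential predictions of an adversarial $d$-dimensional state can be, conditional on each event in a given collection. For $m$ events and $T$ rounds, Noarov, Ramalingam, Roth and Xie obtained bias of order $\sqrt{n\ln(dmT)}$ on an event of frequency $n$. We show that the optimal order is $\sqrt{n(\ln(dm)+\ln\ln n)}$: it is attained efficiently with no bound on the horizon, and each of its three terms is necessary.

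We then extend the guarantee to an infinite collection: the given events intersected with \emph{every convex set} of predictions, and so with every best-response region of every decision maker. For fixed $d$ we give a polynomial-time algorithm with bias $\tilde O(T^{1-1/\nu})$, where $\nu=\max\{(d+3)/2,\,d-1\}$, and a matching lower bound. In the plane this is $T^{3/5}$, where the previous bound was $T^{5/8}$ in exponential time.

Finally, we give predictions under which any polynomial number of best-responding decision makers, with arbitrarily many actions, have swap regret $\tilde O(T^{d/(d+2)})$ on any polynomial number of subsequences. This exponent is optimal as well. Even for one decision maker and no subsequences, it improves the previous rate $\tilde O(T^{(d+1)/(d+3)})$.
\end{abstract}

\section{Introduction}
How many conditions can a forecaster be held to at once, and how closely? A decision maker can safely follow a forecast that is right on average over the rounds on which it leads her to each action. Noarov, Ramalingam, Roth and Xie \cite{NRRX} built a general method on this observation. Their main theorem (Theorem~3.1 there) takes a finite collection $\cE$ of events, which may depend on the history, the context and the prediction itself. It gives an efficient algorithm whose expected bias, in each coordinate and on each event of expected frequency $n$, is
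\begin{equation}\label{eq:old}
O\Big(\ln(2d|\cE|T)+\sqrt{n\ln(2d|\cE|T)}\Big).
\end{equation}
Later work has made the algorithm faster \cite{FP} and has shown that the bound holds with high probability \cite{Riv}. Three limitations remain:
\begin{enumerate}
\item Every event, however rare, pays for the whole horizon, and the algorithm needs a bound on that horizon.
\item The collection must be finite. To cover the best-response regions of all decision makers, one can restrict predictions to a grid and list its convex subsets \cite{RS}. This takes exponential time and, as we will see, loses a polynomial factor in the bias.
\item The resulting swap regret bounds grow with the number of actions, and say nothing when there are more actions than rounds.
\end{enumerate}
How far can each of these be removed?

\subsection{Overview of Our Results}
We answer each question with an efficient algorithm and a matching lower bound. In the last three rows of the table, $d$ is fixed and logarithmic factors are omitted.

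\begin{center}
\begin{tabular}{lll}
\toprule
Guarantee & Previous bound & Optimal rate (this paper)\\
\midrule
Bias, finite $\cE$ & $\sqrt{n\ln(d|\cE|T)}$ \cite{NRRX,FP} & $\sqrt{n(\ln(d|\cE|)+\ln\ln n)}$\\
Bias, all convex sets, $d=2$ & $T^{5/8}$, exponential time \cite{RS} & $T^{3/5}$\\
Bias, all convex sets, $d\ge3$ & $T^{1-1/(d+2)}$, via calibration \cite{FV,FP} & $T^{1-1/\max\{(d+3)/2,\,d-1\}}$\\
Swap regret, any action set & $T^{(d+1)/(d+3)}$, one agent \cite{Fish} & $T^{d/(d+2)}$\\
\bottomrule
\end{tabular}
\end{center}

Our first result replaces $\ln T$ in \eqref{eq:old} by $\ln\ln n$, under the same hypotheses (Theorem~\ref{thm:finite}). This upper bound is a short combination of known tools. The new content is the lower bound (Theorem~\ref{thm:finite-lb}), which shows that nothing more can be gained in terms of $n$, $d$ and $|\cE|$ when $|\cE|\ge\max\{6,4\log_2d\}$. In particular, the iterated logarithm is needed for four events in one dimension, even in expectation and with a known horizon.

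Polynomial gains must therefore come from structure in the events. Our main result uses the one property that all best-response regions share, which is convexity. For any finite $\cE$, we make predictions that are unbiased on $E\cdot\one[p\in K]$ for every $E\in\cE$ and every convex set $K$, at the optimal rate in every dimension (Theorems~\ref{thm:convex} and~\ref{thm:convex-lb}). The algorithm adds a little noise to its predictions, so that few of them fall very near the boundary of $K$. Away from the boundary, $K$ can be assembled from few pieces of a polynomially sized dictionary that does not depend on $K$.

\subsubsection{Applications}
\paragraph{Swap Regret with Arbitrarily Many Actions}
The usual analysis charges a decision maker for all of the bias on each of her actions. Bias is only costly, however, where her value function bends, and a convex function cannot bend sharply in many places. We turn this into predictions that give each best responder in a finite set $\cU$ swap regret $\tilde O(T^{d/(d+2)})$ on each event in $\cE$ (Theorem~\ref{thm:swap}). The running time is polynomial in $d$, $T$, $|\cU|$ and $|\cE|$, given best-response oracles. The exponent is optimal already for one decision maker and $2d-3$ events (Theorem~\ref{thm:swap-lb}).

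\subsection{Related Work}
\paragraph{Unbiased prediction and multicalibration}
Farina and Perdomo \cite{FP} reduce unbiased prediction to online learning and to expected variational inequalities \cite{EVI}. This makes the per-round time of \cite{NRRX} polylogarithmic in the round number for general events, and we use the same solver. Forecasting so that a gambler's wealth cannot grow is due to Vovk and Shafer \cite{VS}. The product update is from \cite{CMS}, and adapting the learning rate at the price of an iterated logarithm is familiar from \cite{GSE,KE}. That term can be removed from bounds stated in terms of $T$ \cite{OP,Ora}; we show that it cannot be removed from frequency-dependent bias bounds. Our lower bounds use orthogonal moves as in Spencer's balancing games \cite{Spe}. They also borrow two devices from the multicalibration lower bounds of Collina, Lu, Noarov and Roth \cite{CLNR}: Hadamard groups, and events that compare the prediction with a context revealing the true mean.

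\paragraph{Forecasting for all decision makers}
The closest work to Section~\ref{sec:convex} is that of Roth and Shi \cite{RS}, who proposed unbiasedness on all convex sets and obtained $\tilde O(\sqrt T)$ for $d=1$ and $\tilde O(T^{5/8})$ for $d=2$. Rivkin et al.\ \cite{Riv} triangulate best-response regions, and obtain in polynomial time swap regret $\tilde O(\sqrt{k^{\lceil d/2\rceil}T})$ for all agents with $k$ actions. We share their idea of a fixed dictionary of simple sets, but our bounds do not depend on the number of facets or actions. Hu and Wu \cite{HW} obtain swap regret $\tilde O(\sqrt T)$ for all agents when outcomes are binary. Section~\ref{sec:swap} uses frequency-dependent bias in the same spirit as they do. The benefit of noisy inputs in online learning is known from smoothed analysis \cite{RST}; here the learner supplies the noise.

\paragraph{Swap regret in large action spaces}
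Fishelson et al.\ \cite{Fish} obtain swap regret $\tilde O(T^{(d+1)/(d+3)})$ for linear utilities in $\R^d$. They reach $\tilde O(T^{d/(d+2)})$ for losses that are smooth and strongly convex. Hu, Schneider and Wu \cite{HSW} obtain $\tilde O(\sqrt T)$ for convex losses in one dimension. The calibration algorithms of \cite{Peng,FM} address the opposite regime to ours: they depend mildly on $d$, but need exponentially many rounds in the inverse error.

\paragraph{Convex geometry}
Coverings by Macbeath regions are classical \cite{Mac,BL}; see \cite{AM} for a recent account. Counting these regions by pairing each with a polar region is an idea of Arya, Arya, da Fonseca and Mount \cite{AAFM,AFM}. We prove a weighted version for convex functions. Cutting independent caps from a ball, as we do in Appendix~\ref{app:convex}, is the standard way to bound the entropy of convex sets from below \cite{Dud}.

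\section{Preliminaries}
\subsection{Predictions}
We work in the model of \cite{NRRX}. The prediction space $\cC\subseteq[-\frac12,\frac12]^d$ is convex and compact. In each round $t$:
\begin{enumerate}
\item The adversary reveals a context $x_t$.
\item The learner draws a prediction $p_t\in\cC$.
\item The adversary reveals an outcome $y_t\in\cC$.
\end{enumerate}
The adversary may adapt to the past. Given the past and $x_t$, the outcome $y_t$ is independent of the learner's randomness in round $t$.

\begin{definition}[Events, bias and frequency]
An \emph{event} $E$ specifies in each round a function $E_t:\cC\to[0,1]$, determined by the past and $x_t$, which the learner can evaluate. Its \emph{bias} and \emph{frequency} are
\[
S_T(E)=\sum_{t=1}^TE_t(p_t)(p_t-y_t)\in\R^d,\qquad n_T(E)=\sum_{t=1}^TE_t(p_t)^2 .
\]
For $K\subseteq\R^d$, we write $E\one_K$ for the event $E_t(p)\one[p\in K]$.
\end{definition}

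Running times count arithmetic operations, evaluations of events and oracle calls. They assume that $\cC$ has a separation oracle and is well-bounded in the sense of \cite{FP}. Constants in $O(\cdot)$ are absolute. Those in $\lesssim$, $\gtrsim$ and $O_d(\cdot)$ depend only on $d$, and $\tilde O$ also hides logarithms.

\subsection{Decisions and Regret}
\begin{definition}[Decision makers and swap regret]
A \emph{decision maker} is a compact set $A$ of actions in the Euclidean unit ball $\mathbb B\subset\R^d$. Action $a$ has utility $\ip ay$, and her value function is $h_A(y)=\max_{a\in A}\ip ay$. She plays a best response $a_t\in\arg\max_{a\in A}\ip a{p_t}$, breaking ties by a fixed rule. Her \emph{swap regret on the event $E$} is
\[
R_T(A,E)=\sup_{\phi:A\to A}\sum_{t=1}^TE_t(p_t)\ip{\phi(a_t)-a_t}{y_t}.
\]
\end{definition}
Ordinary swap regret is the case $E\equiv1$. Affine utilities are covered by adding a constant coordinate.

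\section{Making Optimally Unbiased Predictions}\label{sec:finite}
In this section $\cE$ is an arbitrary collection of $m$ events. We keep one expert for each event, coordinate, sign and learning rate, and predict so that their total weight is almost a supermartingale.

\paragraph{Tool: Expected Variational Inequalities}
Each round calls the following solver.

\begin{theorem}[\cite{EVI}; see Fact 1 of \cite{FP}]\label{thm:evi}
Let $s:\cC\to\R^d$ satisfy $\|s(p)\|_1\le1$ for all $p$, and let $\gamma>0$. There is a finitely supported distribution $\psi$ on $\cC$ with $\E_{p\sim\psi}\ip{s(p)}{p-y}\le\gamma$ for all $y\in\cC$. It can be found with $\mathrm{poly}(d,\log(1/\gamma))$ time and evaluations of $s$.
\end{theorem}

\begin{algorithm}[H]
\caption{\texttt{Horizon-Free-Prediction}$(\cE)$}\label{alg:finite}
Give each $j=(E,i,\sigma,k)\in\cE\times[d]\times\{\pm1\}\times\{1,2,\dots\}$ the weight $w_{0,j}=\frac1{2dm\,k(k+1)}$. Write $W_t=\sum_jw_{t,j}$. Expert $j$ is \emph{awake} in round $t$ if $t>2^k$. In round $t$:
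\begin{enumerate}
\item Let $s_t(p)=W_{t-1}^{-1}\sum_{j\text{ awake}}w_{t-1,j}\,2^{-k}\sigma E_t(p)\,e_i$.
\item Draw $p_t$ from the distribution that Theorem~\ref{thm:evi} gives for $s_t$ and $\gamma_t=\frac1{t(t+1)}$.
\item Multiply the weight of each awake expert by $1+2^{-k}\sigma E_t(p_t)(p_{t,i}-y_{t,i})$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Guarantees for finite collections]\label{thm:finite}
Let $\ell(v)=\ln(2dm)+\ln\ln(v+e^e)$. Algorithm~\ref{alg:finite} takes time $m\cdot\mathrm{poly}(d,\log t)$ in round $t$ and has the following guarantees.
\begin{enumerate}
\item For every $T$, $E\in\cE$ and $i\in[d]$, with $n=\E n_T(E)$,
\[
\E|S_{T,i}(E)|=O\big(\ell(n)+\sqrt{n\,\ell(n)}\big).
\]
\item For every $\beta\in(0,1)$, with probability at least $1-\beta$, simultaneously for all $T$ and all $E\in\cE$,
\[
\|S_T(E)\|_\infty=O\big(\lambda+\sqrt{n_T(E)\,\lambda}\big),\qquad\text{where }\lambda=\ell(n_T(E))+\ln(1/\beta).
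\]
\end{enumerate}
\end{theorem}

\begin{proof}
Only $O(dm\log t)$ experts are awake, and the weights of the others telescope. This gives the running time.

We have $W_0=1$ and $W_t=W_{t-1}(1+\ip{s_t(p_t)}{p_t-y_t})$. Hence $W_t\exp(-\sum_{\tau\le t}\gamma_\tau)$ is a nonnegative supermartingale. Let $Z=\ln\sup_{t\ge0}W_t$. Since $\sum_t\gamma_t=1$, Ville's inequality gives $\Pr[Z>1+z]\le e^{-z}$ for $z\geq0$, and so $\E Z\le2$.

Each weight is at most $e^Z$, an expert with index $k$ misses at most $2^k$ rounds, and $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$. Therefore
\[
Z\ge\ln w_{0,j}+2^{-k}\big(\sigma S_{T,i}(E)-2^k\big)-4^{-k}n_T(E).
\]
Rearranging, for all $T,E,i$ and $k$,
\begin{equation}\label{eq:path}
|S_{T,i}(E)|\le2^k\big(Z+1+\ln(2dm)+2\ln(k+1)\big)+2^{-k}n_T(E).
\end{equation}
Given $v\ge0$ and $\lambda\ge\ell(v)$, let $k$ be the least positive integer with $4^k\ge v/\lambda$. Then $2^k\le2+2\sqrt{v/\lambda}$, $2^{-k}v\le\sqrt{v\lambda}$ and $\ln(k+1)=O(\lambda)$. For the first claim, take expectations in \eqref{eq:path} and use $v=n$, $\lambda=\ell(n)$. For the second, use $v=n_T(E)$ on the event $Z\le1+\ln(1/\beta)$.
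\end{proof}

\subsection{A Matching Lower Bound}
The law of the iterated logarithm does not by itself show that Theorem~\ref{thm:finite} is tight, because a learner can repay earlier errors. On the constant event, for example, predicting $p_t=y_{t-1}$ keeps the bias bounded forever. Our adversary chooses contexts on which repaying one event adds to the debt of another.

\begin{theorem}\label{thm:finite-lb}
There are absolute constants $c,T_0>0$ with the following property. Let $m\ge\max\{6,4\log_2d\}$ and $T\ge\max\{T_0,\log_2(dm)\}$. There are a prediction space in $\R^d$ and at most $m$ events, depending only on the context, such that for every learner some fixed sequence of contexts and outcomes gives
\[
|\E S_{T,i}(E)|\ge c\sqrt{\big(n_T(E)+\sqrt T\big)\big(\ln(dm)+\ln\ln T\big)}
\]
for some event $E$ and coordinate $i$.
\end{theorem}

The right side is at least $cT^{1/4}$, so an additive polylogarithmic term cannot absorb it. The proof is in Appendix~\ref{app:finite}.

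\section{Making Predictions That Are Unbiased on Every Convex Set}\label{sec:convex}
We now fix $d$ and a horizon $T\ge2$, and set
\[
\nu=\max\Big\{\frac{d+3}2,\ d-1\Big\},\qquad\eps=T^{-1/\nu}.
\]

\begin{theorem}[Guarantees for all convex sets]\label{thm:convex}
For every prediction space $\cC$ and finite collection $\cE$, Algorithm~\ref{alg:convex} below takes time $|\cE|\,T^{O_d(1)}$ per round. For every $E\in\cE$ and every convex $K\subseteq\R^d$, it guarantees
\[
\E\|S_T(E\one_K)\|_\infty\lesssim T^{1-1/\nu}\,\ln T\,\ln(|\cE|T).
\]
\end{theorem}

\begin{theorem}\label{thm:convex-lb}
Let $\cC=[-\frac12,\frac12]^d$ and let $T$ be sufficiently large in terms of $d$. There is a collection $\cE$ of $2d+1$ events such that, for every learner, some fixed sequence of contexts and outcomes gives $\|\E S_T(E\one_K)\|_\infty\gtrsim T^{1-1/\nu}$ for some $E\in\cE$ and some convex $K$.
\end{theorem}

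Thus the optimal exponents for $d=1,2,3,4,5,6,\dots$ are $\frac12,\frac35,\frac23,\frac57,\frac34,\frac45,\dots$. We prove the upper bound here and the lower bound in Appendix~\ref{app:convex}.

We first normalize. Passing to the affine hull of $\cC$ can only lower $\nu$. By John's theorem, an affine map then gives $[-r,r]^d\subseteq\cC\subseteq[-\frac12,\frac12]^d$ with $r\gtrsim1$. This map preserves convexity. Each original coordinate becomes an affine function whose linear part has $\ell_1$ norm at most $1/(2r)$, so it suffices to bound the bias in the new coordinates. We may assume $\eps\le r$, since otherwise $T\lesssim1$.

Let $\bL=\cC\cap\eps^2\mathbb Z^d$, so that $|\bL|\lesssim T^d$. For $z\in\cC$, let $\mu_z$ be the uniform distribution on the points of $\bL$ in the cube
\[
(1-\eps/r)z+[-\eps,\eps]^d\subseteq\cC.
\]
Every such point is within $O_d(\eps)$ of $z$. The \emph{dictionary} $\cP$ consists of the subsets of $\bL$ cut out by Boolean combinations of at most $h$ halfspaces, where $h=O_d(1)$ is fixed in Lemma~\ref{lem:decomp}. It has size $T^{O_d(1)}$. It can be listed in time $T^{O_d(1)}$ from the hyperplane arrangement dual to $\bL$.

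\begin{algorithm}[H]
\caption{\texttt{Convex-Unbiased-Prediction}$(\cE,T)$}\label{alg:convex}
For each $E\in\cE$, each $P\in\cP$ and each power of two $\gamma\in[\eps,1]$, define the event
\[
F^{E,P,\gamma}_t(z)=\min\Big\{1,\ \gamma^{-1}\E_{p\sim\mu_z}\big[E_t(p)\one_P(p)\big]\Big\}.
\]
In round $t$, obtain a private prediction $z_t$ from Algorithm~\ref{alg:finite} run on these events. Publish $p_t\sim\mu_{z_t}$.
\end{algorithm}

\subsection{Counting Macbeath Regions}
We state the geometry for convex functions, because we will use it again in Section~\ref{sec:swap}. Let $f:\R^d\to\R\cup\{+\infty\}$ be closed and convex, and let $\eta>0$. For $c$ in the interior of the domain of $f$, define
\begin{align*}
\Delta_f(c,v)&=f(c+v)+f(c-v)-2f(c),\\
Q(c)&=\{v:\Delta_f(c,v)\le\eta\},\\
D(c)&=\{g:f(x)\ge f(c)+\ip g{x-c}-\eta\text{ for all }x\}.
\end{align*}
The second difference $\Delta_f(c,v)$ is nonnegative, additive in $f$, and even and convex in $v$. We assume that every $Q(c)$ is bounded, so that it is the unit ball of a norm $\|\cdot\|_c$. The set $D(c)$ is the $\eta$-subdifferential. It is convex and compact, and by \cite[Section 23]{Roc} its support function is
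\begin{equation}\label{eq:support}
h_{D(c)}(v)=\inf_{s>0}\frac{f(c+sv)-f(c)+\eta}s .
\end{equation}
Subtracting an affine function from $f$ preserves $Q(c)$ and translates $D(c)$.

\begin{lemma}\label{lem:engulf}
If $\|z-c\|_c\le\frac1{16}$, then $\frac14\|\cdot\|_c\le\|\cdot\|_z\le4\|\cdot\|_c$.
\end{lemma}
\begin{proof}
Subtract a supporting affine function so that $f\ge0=f(c)$. Then $f(c+v)\le\eta\|v\|_c$ whenever $\|v\|_c\le1$. If $\|z-c\|_c\le\frac14$ and $\|v\|_c\le\frac14$, it follows that $\Delta_f(z,v)\le\eta$. So $\|z-c\|_c\le\frac14$ implies $\|\cdot\|_z\le4\|\cdot\|_c$. Under the hypothesis of the lemma this gives $\|z-c\|_z\le\frac14$, and we can exchange the roles of $z$ and $c$.
\end{proof}

Let $\theta=1/(16d)$. We call $c_1,\dots,c_N$ \emph{separated} if $\|c_j-c_i\|_{c_i}>\theta$ for all $i<j$. Subsequences of a separated sequence are separated. For a separated sequence, the regions
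\[
M_j=c_j+\tfrac\theta{17}Q(c_j)
\]
are pairwise disjoint. Indeed, by Lemma~\ref{lem:engulf}, a point $z\in M_i\cap M_j$ would give $\|c_j-c_i\|_{c_i}\le\|z-c_i\|_{c_i}+16\|z-c_j\|_{c_j}\le\theta$.

Disjointness limits the number of large regions. To limit the number of small ones, we show that each occupies a large set of slopes.

\begin{lemma}[Weighted packing]\label{lem:pack}
If $c_1,\dots,c_N$ are separated and $G:\R^d\to[0,\infty)$ is measurable, then
\[
\sum_{j=1}^N\inf_{M_j}G\ \lesssim\ \eta^{-d/2}\Big(\int_{\bigcup_jM_j}G^2\Big)^{1/2}\vol\Big(\bigcup_jD(c_j)\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Fix $c$, write $Q=Q(c)$ and $D=D(c)$, and let $Q^\circ$ be the polar of $Q$. We claim that $D-D\supseteq\frac\eta2Q^\circ$. To see this, normalize so that $f\ge0=f(c)$, which makes $h_D\ge0$. If $\|v\|_c>1$, then after possibly negating $v$ we have $f(c+v)>\eta/2$. The quotient in \eqref{eq:support} is then at least $\eta$ for $s\le1$, and at least $\eta/2$ for $s\ge1$. By homogeneity, $h_D(v)+h_D(-v)\ge\frac\eta2\|v\|_c$ for all $v$, which is the claim.

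A convex body $D$ with centroid $b$ satisfies $-(D-b)\subseteq d(D-b)$, so $D-D\subseteq(d+1)(D-b)$. With $\kappa=\eta/(4d+4)$, there are therefore points $b_j$ such that $b_j+2\kappa Q(c_j)^\circ\subseteq D(c_j)$. Let
\[
M_j^*=b_j+\kappa Q(c_j)^\circ .
\]
John's theorem gives $\vol(Q)\vol(Q^\circ)\gtrsim1$, and hence $\vol(M_j)\vol(M_j^*)\gtrsim\eta^d$.

Next we show that each point $g$ lies in $O_d(1)$ of the sets $M_j^*$. Among the indices with $g\in M_j^*$, let $i$ minimize $\vol(M_i)$. Put $\varphi=f-\ip g\cdot$. Since $g+\kappa Q(c_i)^\circ\subseteq D(c_i)$,
\[
\varphi(x)\ge\varphi(c_i)+\kappa\|x-c_i\|_{c_i}-\eta\qquad\text{for all }x.
\]
If $g\in M_j^*$, then $\varphi(c_j)\le\inf\varphi+\eta$. For $v\in Q(c_j)$ it follows that
\[
\varphi(c_j+v)\le2\varphi(c_j)+\eta-\varphi(c_j-v)\le\inf\varphi+3\eta\le\varphi(c_i)+3\eta.
\]
The last two displays give $M_j\subseteq c_i+16(d+1)Q(c_i)$. These regions $M_j$ are disjoint, and each has volume at least $\vol(M_i)\gtrsim\vol(Q(c_i))$. So there are $O_d(1)$ of them.

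Thus $\sum_j\vol(M_j^*)\lesssim\vol(\bigcup_jD(c_j))$. The lemma follows by applying Cauchy--Schwarz to
\[
\sum_j\inf_{M_j}G\lesssim\eta^{-d/2}\sum_j\Big(\inf_{M_j}G\cdot\vol(M_j)^{1/2}\Big)\vol(M_j^*)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Decomposing a Convex Set}
For convex $K\subseteq\cC$, let $\dep(p)$ be the $\ell_1$ distance from $p$ to $\R^d\setminus K$. Let $K_\delta=\{p\in K:\dep(p)\le\delta\}$. A \emph{scale} is a number $\delta\in\{\eps^2,2\eps^2,4\eps^2,\dots\}$ with $\delta\le1$.

\begin{lemma}\label{lem:decomp}
For a suitable $h=O_d(1)$, every convex $K\subseteq\cC$ has the following properties.
\begin{enumerate}
\item $\mu_z(K_\delta)\lesssim\delta/\eps$ for all $z\in\cC$ and $\delta\ge\eps^2$.
\item There are pairwise disjoint sets $P_j\in\cP$ that cover $(K\cap\bL)\setminus K_{\eps^2}$. Their indices split into classes $J_\delta$, one for each scale, with $|J_\delta|\lesssim\delta^{-(d-1)/2}$ and $P_j\subseteq K_{3\delta}$ for $j\in J_\delta$.
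\end{enumerate}
\end{lemma}
\begin{proof}
If $p\in K_\delta$, then by convexity one of the points $p\pm2\delta e_i$ lies outside $K$. For a fixed sign and $i$, the set $\{p\in K:p\pm2\delta e_i\notin K\}$ meets each line parallel to $e_i$ in an interval of length at most $2\delta$. Hence $\vol(K_\delta)\lesssim\delta$. Under $\mu_z$ the coordinates are independent, and each is uniform on at least $1/\eps$ values spaced $\eps^2$ apart. So $\mu_z(K_\delta)\le2d(2\delta/\eps^2+1)\eps$, which proves the first claim.

For the second, we may assume that $K$ has nonempty interior. Let $f$ be $0$ on the closure $\bar K$ and $+\infty$ elsewhere, and let $\eta=1$. Then $c+Q(c)=\bar K\cap(2c-\bar K)$ is the Macbeath region at $c$. Greedily choose a separated sequence $c_1,c_2,\dots$ from the points of $\bL$ of depth at least $\eps^2$, until the sets $c_j+\theta Q(c_j)$ cover those points. An Auerbach basis for $\|\cdot\|_{c_j}$ gives a parallelepiped $R_j$ with
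\[
c_j+\theta Q(c_j)\subseteq R_j\subseteq c_j+d\theta Q(c_j)=c_j+\tfrac1{16}Q(c_j).
\]
Let $P_j=(\bL\cap R_j)\setminus\bigcup_{i<j}R_i$. If $R_i$ meets $R_j$, their norms agree within a factor of $16$ by Lemma~\ref{lem:engulf}. Then $M_i\subseteq c_j+3Q(c_j)$ and $\vol(M_i)\gtrsim\vol(Q(c_j))$. So $R_j$ meets only $O_d(1)$ other parallelepipeds, and $P_j\in\cP$ for a suitable $h$.

Let $J_\delta=\{j:\delta\le\dep(c_j)<2\delta\}$. Depth is concave and nonnegative on $\bar K$. On $c_j+\frac1{16}Q(c_j)$ it therefore lies between $\frac{15}{16}\dep(c_j)$ and $\frac{17}{16}\dep(c_j)$. For $j\in J_\delta$ this gives $M_j\subseteq R_j\subseteq K_{3\delta}$. Also $D(c_j)\subseteq[-1/\delta,1/\delta]^d$, because $c_j\pm\delta e_i\in\bar K$. Lemma~\ref{lem:pack} with $G\equiv1$ now gives $|J_\delta|\lesssim\delta^{1/2}\delta^{-d/2}$.
\end{proof}

\subsection{Bounding the Bias}
Near the boundary there are many pieces, but the noise makes them unlikely to be hit. The factor $\gamma^{-1}$ in Algorithm~\ref{alg:convex} lets both terms of Theorem~\ref{thm:finite} benefit from this.

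\begin{proof}[Proof of Theorem~\ref{thm:convex}]
There are $|\cE|\,T^{O_d(1)}$ private events, and each is an average over at most $|\bL|$ points. This gives the running time.

Fix $E$ and $K$, where we may assume $K\subseteq\cC$. Let $H_t=E_t\one_K$ and $\bar H_t(z)=\E_{p\sim\mu_z}H_t(p)$. Then
\[
S_T(E\one_K)=\sum_tH_t(p_t)(p_t-z_t)+\sum_t\big(H_t(p_t)-\bar H_t(z_t)\big)(z_t-y_t)+\sum_t\bar H_t(z_t)(z_t-y_t).
\]
The first sum has norm $O_d(\eps T)$. The second is a martingale, because $p_t$ has law $\mu_{z_t}$ given the past, $x_t$, $z_t$ and $y_t$. Its expected norm is at most $\sqrt{dT}\lesssim\eps T$.

For the third sum, apply Lemma~\ref{lem:decomp}. For each scale $\delta$, let $\gamma_\delta$ be the least power of two in $[\eps,1]$ that is at least $\sup_z\mu_z(K_{3\delta})$. Then $\gamma_\delta\lesssim\min\{1,\delta/\eps\}$. For $j\in J_\delta$ write $F^j=F^{E,P_j,\gamma_\delta}$. These sets $P_j$ are disjoint subsets of $K_{3\delta}$. So the truncation at $1$ has no effect, $\sum_{j\in J_\delta}F^j_t\le1$, and
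\[
0\le\bar H_t(z)-\sum_\delta\gamma_\delta\sum_{j\in J_\delta}F_t^j(z)\le\mu_z(K_{\eps^2})\lesssim\eps .
\]
This remainder contributes $O_d(\eps T)$.

The frequencies of the events $F^j$ with $j\in J_\delta$ sum to at most $T$. Also $|J_\delta|\lesssim\eps^{-(d-1)}\le T$. Let $\Lambda=\ln(|\cE|T)$. By Theorem~\ref{thm:finite} and Cauchy--Schwarz, the expected contribution of scale $\delta$ is
\[
\lesssim\Lambda\gamma_\delta\big(|J_\delta|+\sqrt{|J_\delta|T}\big)\lesssim\Lambda\sqrt T\cdot\min\{1,\delta/\eps\}\,\delta^{-(d-1)/4}.
\]
On $[\eps^2,1]$ the last expression is largest at $\delta=\eps$ or at $\delta=\eps^2$. Its values there are
\[
\Lambda\eps\sqrt{T\eps^{-(d+3)/2}}\qquad\text{and}\qquad\Lambda\eps\sqrt{T\eps^{-(d-1)}}.
\]
Both are at most $\Lambda\eps T$ by the definition of $\nu$. Summing over the $O(\ln T)$ scales completes the proof.
\end{proof}

\section{Application: Swap Regret with Arbitrarily Many Actions}\label{sec:swap}
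Let $d\ge2$ and $T\ge2$, and let $\cU$ be a finite set of decision makers. A decision maker with many actions may respond differently to every distinct prediction, so we must publish few distinct values. We round private predictions to a growing list of centers. The rounding is measured by a weighted sum of the value functions. Because the weights only increase, the centers stay separated as this measure changes.

\begin{algorithm}[H]
\caption{\texttt{Predict-Then-Round}$(\cU,\cE,T)$}\label{alg:swap}
Let $\eta=T^{-2/(d+2)}$. Start with weights $w_{1,A}=1/|\cU|$ and an empty list of centers. In round $t$:
\begin{enumerate}
\item Let $f_t=\sum_{A\in\cU}w_{t,A}h_A$. For $z\in\cC$, let $j_t(z)$ be the least index of a center $c_j$ with $\Delta_{f_t}(c_j,2(z-c_j))\le\eta$, and let $\mathrm{rd}_t(z)=c_j$. If there is none, let $j_t(z)$ be the next unused index and let $\mathrm{rd}_t(z)=z$.
\item Obtain $z_t$ from Algorithm~\ref{alg:finite} run on the events $E_t(\mathrm{rd}_t(z))\,\one[j_t(z)=j]$, for $E\in\cE$ and $j\in[T]$.
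\item Publish $p_t=\mathrm{rd}_t(z_t)$, and append it to the list if it is new.
\item Let $\lambda_{t,A}=\Delta_{h_A}(p_t,2(z_t-p_t))$ and $w_{t+1,A}=w_{t,A}\big(1+\lambda_{t,A}/(\eta T)\big)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:swap}
Given a best-response oracle for each $A\in\cU$, Algorithm~\ref{alg:swap} runs in time $\mathrm{poly}(d,T,|\cU|,|\cE|)$. With probability at least $1-\beta$, for all $A\in\cU$ and $E\in\cE$,
\[
R_T(A,E)\lesssim T^{d/(d+2)}\Big(\ln(2|\cU|)+\ln^2T\,\ln(|\cE|T/\beta)\Big).
\]
\end{theorem}

The regret has two sources: the rounding, and the bias of the private predictions at each center. The first is controlled by exponential weights, as in online load balancing \cite{AAFPW}. The second is controlled by Lemma~\ref{lem:pack}, with $G$ measuring how much the value function bends.

\begin{proof}
One oracle call evaluates $h_A$, and there are at most $T$ centers. This gives the running time.

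\emph{Splitting the regret.} Fix $A$ and $E$. Let $n_j=\sum_{t:p_t=c_j}E_t(p_t)$, and ignore centers with $n_j=0$. Let $\bar y_j$ and $\bar z_j$ be the averages of $y_t$ and $z_t$ over these rounds with weights $E_t(p_t)$, and let $\xi_j=\bar y_j-\bar z_j$. Put $\Lambda=\ln(|\cE|T/\beta)$. By Theorem~\ref{thm:finite}, with probability at least $1-\beta$ we have $n_j\|\xi_j\|_\infty\lesssim\Lambda+\sqrt{n_j\Lambda}$ for all $E$ and $j$. Since $\|\xi_j\|_\infty\le1$, this implies
\begin{equation}\label{eq:noise}
n_j\|\xi_j\|_\infty^2\lesssim\Lambda .
\end{equation}
If $a$ is a best response to $c$, then $h_A(2c-y)\ge2h_A(c)-\ip ay$. Equivalently, $h_A(y)-\ip ay\le\Delta_{h_A}(c,y-c)$. The action played is a function of the center, so convexity gives
\begin{equation}\label{eq:split}
R_T(A,E)\le\sum_jn_j\Delta_{h_A}(c_j,\bar y_j-c_j)\le\frac12\sum_t\lambda_{t,A}+\frac12\sum_jn_j\Delta_{h_A}(c_j,2\xi_j).
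\end{equation}

\emph{The cost of rounding.} In round $t$ the total weight rises by $\Delta_{f_t}(p_t,2(z_t-p_t))/(\eta T)\le1/T$, so it never exceeds $2$. Hence $\sum_t\ln(1+\lambda_{t,A}/(\eta T))\le\ln(2|\cU|)$. Since $0\le\lambda_{t,A}\le4\sqrt d$ and $\eta T\ge1$, we get $\sum_t\lambda_{t,A}\lesssim\eta T\ln(2|\cU|)$.

\emph{The cost of bias.} Let $f=f_{T+1}+h_A+4\|\cdot\|_2$. This is the support function of a convex body $\Gamma$ with $\mathbb B\subseteq\Gamma\subseteq7\mathbb B$. Define $Q$, $D$ and $M_j$ from $f$ and $\eta$. Since $\Delta_f(c,v)\ge8(\|v\|_2-\|c\|_2)$, we have $Q(c)\subseteq(\|c\|_2+\eta)\mathbb B$. The weights only increase, so $\Delta_f\ge\Delta_{f_t}$ for all $t$. The rule for adding a center therefore gives $\|c_j-c_i\|_{c_i}>\frac12$ for $i<j$, and the centers are separated.

For $r\ge\eta$, let $G_r(z)=\sum_{i=1}^d\Delta_f(z,4dr\,e_i)$. We claim that
\begin{equation}\label{eq:claim}
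\sum_j\inf_{M_j}G_r\lesssim r^2\eta^{-d/2}\ln T .
\end{equation}
Split the centers into $O_d(\ln T)$ groups according to $\rho\le\|c_j\|_2+\eta<2\rho$, for $\rho\in\{\eta,2\eta,4\eta,\dots\}$. Fix a group. We bound the two factors in Lemma~\ref{lem:pack}.
\begin{itemize}
\item The regions $M_j$ lie in $4\rho\mathbb B$. For a convex $7$-Lipschitz function $\varphi$ on $\R$, we have $\int_\R\Delta_\varphi(s,u)\,ds=u^2(\varphi'(\infty)-\varphi'(-\infty))\le14u^2$. Integrating along coordinate lines gives $\int_{4\rho\mathbb B}G_r\lesssim r^2\rho^{d-1}$. Since $G_r\lesssim r$, we get $\int_{4\rho\mathbb B}G_r^2\lesssim r^3\rho^{d-1}$.
\item Since $f$ is a support function, $D(c)=\{g\in\Gamma:\ip gc\ge f(c)-\eta\}$. If $\rho\ge4\eta$, then $f(c_j)\ge\rho/2$, so $D(c_j)$ misses the interior of $(1-2\eta/\rho)\Gamma$. Hence $\vol(\bigcup_jD(c_j))\lesssim\eta/\rho$. If $\rho<4\eta$, the same bound follows from $D(c_j)\subseteq\Gamma$.
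\end{itemize}
The group therefore contributes $\lesssim\eta^{-d/2}(r^3\eta\rho^{d-2})^{1/2}$. This is $\lesssim r^2\eta^{-d/2}$, because $\eta\le r$, $\rho\lesssim1$ and $d\ge2$. This proves \eqref{eq:claim}.

Writing $c\pm v=\frac12(z\pm2v)+\frac12(2c-z)$ and using convexity gives
\[
\Delta_f(c,v)\le\tfrac12\Delta_f(z,2v)+\Delta_f(c,z-c).
\]
If $\|\xi\|_\infty\le r$, then $4\xi$ lies in the convex hull of the points $\pm4dr\,e_i$, so $\Delta_f(z,4\xi)\le G_r(z)$. Letting $z$ range over $M_j$, we find that $\|\xi_j\|_\infty\le r$ implies
\[
\Delta_{h_A}(c_j,2\xi_j)\le\Delta_f(c_j,2\xi_j)\le\eta+\inf_{M_j}G_r .
\]
Centers with $\|\xi_j\|_\infty\le\eta$ contribute $O_d(\eta T)$ to the last sum in \eqref{eq:split}. Group the others by $r/2<\|\xi_j\|_\infty\le r$, for the $O(\ln T)$ relevant values $r\in\{2\eta,4\eta,\dots\}$. In each group $n_j\lesssim\Lambda/r^2$ by \eqref{eq:noise}. Now \eqref{eq:claim} gives
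\[
\sum_jn_j\Delta_{h_A}(c_j,2\xi_j)\lesssim\eta T+\Lambda\eta^{-d/2}\ln^2T .
\]
The theorem follows, since $\eta T=\eta^{-d/2}=T^{d/(d+2)}$.
\end{proof}

With one decision maker and $E\equiv1$, this is an online linear optimization algorithm with swap regret $\tilde O(T^{d/(d+2)})$ over any compact action set. Once events are present, the exponent cannot be improved.

\begin{theorem}\label{thm:swap-lb}
For $d\ge2$ and $\cC=[-\frac12,\frac12]^d$, there are a decision maker $A$, a collection $\cE$ of $2d-3$ events and an oblivious randomized adversary such that every learner has $\max_{E\in\cE}\E R_T(A,E)\gtrsim T^{d/(d+2)}$.
\end{theorem}
The proof is in Appendix~\ref{app:swap}.

\section{Conclusion and Discussion}
We have determined the optimal bias for finite collections of events and for their intersections with all convex sets, and the optimal subsequence swap regret for unrestricted action sets. The first rate is tight up to an absolute constant. The other two are tight up to logarithms in each fixed dimension, and we have not optimized their dependence on $d$.

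Three questions remain open here. Our lower bounds use context-dependent events, as the model of \cite{NRRX} allows, so faster rates may be possible when $\cE$ contains only the constant event. Theorem~\ref{thm:convex}, like \eqref{eq:old}, bounds the expected bias of each event, and does not bound the expected maximum over all convex sets. Finally, we do not know whether Theorem~\ref{thm:swap} extends from a finite set $\cU$ to all decision makers at once.

\begin{thebibliography}{99}\small
\bibitem{AM} A. Abdelkader and D. Mount. Convex approximation and the Hilbert geometry. arXiv:2607.28885, 2026.
\bibitem{AAFM} R. Arya, S. Arya, G. da Fonseca and D. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459, 2019.
\bibitem{AFM} S. Arya, G. da Fonseca and D. Mount. Economical convex coverings and applications. arXiv:2303.08349, 2023.
\bibitem{AAFPW} J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. \emph{J. ACM}, 1997.
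\bibitem{BL} I. B\'ar\'any and D. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 1988.
\bibitem{CMS} N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.
\bibitem{CLNR} N. Collina, J. Lu, G. Noarov and A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.
\bibitem{Dud} R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 1974.
\bibitem{FP} G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.
\bibitem{Fish} M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider and Y. Teng. Full swap regret and discretized calibration. \emph{ALT}, 2025.
\bibitem{FM} M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.
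\bibitem{FV} D. Foster and R. Vohra. Asymptotic calibration. \emph{Biometrika}, 1998.
\bibitem{GSE} P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. \emph{COLT}, 2014.
\bibitem{HSW} L. Hu, J. Schneider and Y. Wu. Near-optimal swap regret minimization for convex losses. arXiv:2602.08862, 2026.
\bibitem{HW} L. Hu and Y. Wu. Predict to minimize swap regret for all payoff-bounded tasks. \emph{FOCS}, 2024.
\bibitem{KE} W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. \emph{COLT}, 2015.
\bibitem{Mac} A. M. Macbeath. A theorem on non-homogeneous lattices. \emph{Ann. of Math.}, 1952.
\bibitem{NRRX} G. Noarov, R. Ramalingam, A. Roth and S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.
\bibitem{Ora} F. Orabona. A note on how to remove the $\ln\ln T$ term from the Squint bound. arXiv:2604.26926, 2026.
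\bibitem{OP} F. Orabona and D. P\'al. Coin betting and parameter-free online learning. \emph{NeurIPS}, 2016.
\bibitem{Peng} B. Peng. High dimensional online calibration in polynomial time. arXiv preprint, 2025.
\bibitem{RST} A. Rakhlin, K. Sridharan and A. Tewari. Online learning: Stochastic, constrained, and smoothed adversaries. \emph{NeurIPS}, 2011.
\bibitem{Riv} J. Rivkin, R. Deo-Campo Vuong, R. Kleinberg, C. Onyeze, E. Sinanaj and \'E. Tardos. Improved multi-dimensional forecasting for swap regret. arXiv:2606.29533, 2026.
\bibitem{Roc} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{RS} A. Roth and M. Shi. Forecasting for swap regret for all downstream agents. \emph{EC}, 2024.
\bibitem{Spe} J. Spencer. Balancing games. \emph{J. Combin. Theory Ser. B}, 1977.
\bibitem{VS} V. Vovk and G. Shafer. Good randomized sequential probability forecasting is always possible. \emph{J. Roy. Statist. Soc. B}, 2005.
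\bibitem{EVI} B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer and T. Sandholm. Expected variational inequalities. \emph{ICML}, 2025.
\end{thebibliography}

\appendix
\section{Proofs from Section~\ref{sec:finite}}\label{app:finite}
\begin{proof}[Proof of Theorem~\ref{thm:finite-lb}]
We give one construction for each of $\ln\ln T$, $\ln m$ and $\ln d$, and use the one whose term is largest. Note that $n_T(E)+\sqrt T\le2T$.

In each construction the contexts are vectors $x\in[-1,1]^r$, and the $2r$ events are $E_j^\pm=\max\{\pm x_j,0\}$. We build a fixed sequence one round at a time. Once $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$ are fixed, so is $\E p_t$, and we may choose $y_t$ as a function of it. Let $\xi_t=\E p_t-y_t$ and
\[
s_j=\sum_tx_{t,j}\xi_t=\E S(E_j^+)-\E S(E_j^-),
\]
summing over the rounds so far. One of $E_j^\pm$ has expected bias at least half as large as $s_j$. We \emph{stop} by using the context $0$ in all remaining rounds. In the first two constructions $\cC$ is the segment $[-\frac12,\frac12]$, and $y_t$ is an endpoint farthest from $\E p_t$, so that $\frac12\le|\xi_t|\le1$. We will use
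\begin{equation}\label{eq:exp}
e^u\ge1+u+u^2/3\qquad\text{for }|u|\le1.
\end{equation}

\emph{The term $\ln\ln T$.} Take $r=2$ and define
\[
v_j=\sqrt T+\sum_tx_{t,j}^2,\qquad\alpha_j=s_j^2/v_j,\qquad\Phi=e^{12\alpha_1}+e^{12\alpha_2}.
\]
Stop as soon as some $\alpha_j\ge L:=\frac1{24}\ln\ln T$. Until then, choose a unit vector $x$ with
\begin{equation}\label{eq:orth}
\sum_{j=1}^2e^{12\alpha_j}\frac{s_jx_j}{v_j+x_j^2}=0 .
\end{equation}
One exists because the left side is odd and continuous on the circle.

Consider one index $j$, and drop it from the notation. Put $u=x/\sqrt{v+x^2}$ and $b=s/\sqrt{v+x^2}$. Then $|u|\le T^{-1/4}$ and $b^2=\alpha(1-u^2)\ge\alpha/2$. The new value of $\alpha$ is $(b+u\xi)^2$, so its increment is $\zeta=2bu\xi+u^2(\xi^2-\alpha)$. Since $(X+Y)^2\ge X^2/2-Y^2$,
\[
\zeta^2\ge\alpha u^2/4-u^4(1+L)^2 .
\]
For $T\ge T_0$ we have $|12\zeta|\le1$ and $48u^2(1+L)^2\le1$. So \eqref{eq:exp} gives
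\[
e^{12\zeta}\ge1+\big(24bu\xi+3u^2-12\alpha u^2\big)+\big(12\alpha u^2-u^2\big)=1+24bu\xi+2u^2 .
\]
Multiply by $e^{12\alpha_j}\ge1$ and sum over $j$. The terms linear in $\xi$ cancel by \eqref{eq:orth}, so $\Phi$ rises by at least $2\sum_ju_j^2$. This is at least $-\sum_j\ln(1-u_j^2)$, which is the increase in $\sum_j\ln v_j$.

Suppose we have not stopped after $T$ rounds. Then some $v_j\ge T/2$, so $\Phi\ge\ln(\sqrt T/2)$. But also $\Phi<2e^{12L}=2\sqrt{\ln T}$, which is impossible for $T\ge T_0$. So we stop, and one of the four events has
\[
|\E S_T(E)|\ge\tfrac12\sqrt{Lv_j}\ge\tfrac12\sqrt{L\big(n_T(E)+\sqrt T\big)} .
\]

\emph{The term $\ln m$.} Take $r=\lfloor m/2\rfloor\ge3$, $\lambda=\sqrt{(\ln r)/T}\le1$ and $\Phi=\sum_j\cosh(\lambda s_j)$. Stop as soon as some summand reaches $r^{1/25}$. Until then each summand is at most $r/2\le\Phi/2$. Choose $x$ to be a vertex of the polytope
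\[
\Big\{x\in[-1,1]^r:\sum_jx_j\sinh(\lambda s_j)=0\Big\}.
\]
All but at most one of its coordinates are $\pm1$. By \eqref{eq:exp}, $\Phi$ rises by at least $\frac13\lambda^2\xi^2\sum_jx_j^2\cosh(\lambda s_j)\ge\lambda^2\Phi/24$. After $T$ such rounds we would have $\Phi\ge re^{\lambda^2T/25}=r^{26/25}$. So we stop, and then some $|s_j|\ge\frac1{25}\sqrt{T\ln r}$.

\emph{The term $\ln d$.} For $d\ge2$, let $k$ be the largest power of two with $k\le\log_2d$. The map $v\mapsto(\ip\sigma v)_{\sigma\in\{\pm1\}^k}$, padded with zeros, embeds $\ell_1^k$ isometrically in $\ell_\infty^d$. So we may take $\cC$ to be the ball of radius $\frac12$ in $\ell_1^k$ and measure bias in $\ell_1$.

Let $H$ be a $k\times k$ Hadamard matrix. Use $k$ phases of $n=\lfloor T/k\rfloor$ rounds, and then stop. In phase $l$, maintain $b_l=\sum_t\omega_t\xi_{t,l}\in\R^2$, summing over the rounds of that phase. In each round, choose a unit vector $\omega_t\in\R^2$ orthogonal to the current $b_l$. Present the context $x_{t,(j,h)}=H_{jl}\omega_{t,h}$, for $(j,h)\in[k]\times[2]$. Then choose $y_t=\pm e_l/2$ so that $|\xi_{t,l}|\ge\frac12$. This uses $4k\le m$ events, and each phase ends with $\|b_l\|_2\ge\sqrt n/2$.

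The columns of $H$ are orthogonal, so $\sum_jH_{jl}(s_{(j,h)})_l=k\,b_{l,h}$. Therefore
\[
\sum_{j,h}\|s_{(j,h)}\|_1\ge k\sum_l\|b_l\|_1\ge k^2\sqrt n/2 .
\]
So one of these $2k$ vectors has norm at least $k\sqrt n/4=\Omega(\sqrt{T\ln d})$.
\end{proof}

\section{Proofs from Section~\ref{sec:convex}}\label{app:convex}
\begin{proof}[Proof of Theorem~\ref{thm:convex-lb}]
Contexts lie in $\cC$. The events are the constant event and $E_i^\pm=\one[\pm(p_i-x_i)>0]$ for $i\in[d]$. Fix a learner. Let $B$ be the supremum of $\|\E S_T(E\one_K)\|_\infty$ over fixed sequences, events $E\in\cE$ and convex sets $K$. We must show that $B\gtrsim\eps T$.

\emph{The sequence.} Let $s=\sqrt\eps$ if $d\le5$, and $s=16\eps$ if $d>5$. For large $T$ we have $s\ge16\eps$ and $s^2\le\eps$. Choose unit vectors $u_1,\dots,u_N$ at pairwise distance at least $s$, with $s^{-(d-1)}\lesssim N\le T$. In both cases
\begin{equation}\label{eq:param}
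(s^2/\eps)\sqrt{NT}\gtrsim\eps T .
\end{equation}
Let $n$ be the largest odd integer with $n\le T/N$, so that $Nn\ge T/3$. There are $N$ phases of $n$ rounds. In phase $j$ we set $x_t=u_j/4$ and $y_t=x_t+\sigma_te_1/4$, with independent uniform signs $\sigma_t$. Leftover rounds have $x_t=y_t=0$.

Since $\sigma_t$ is independent of $p_t$,
\begin{equation}\label{eq:honest}
\E\sum_t\|p_t-x_t\|_1=\sum_i\E\big[S_{T,i}(E_i^+)-S_{T,i}(E_i^-)\big]\le2dB .
\end{equation}
Call a round \emph{good} if $\|p_t-x_t\|_2\le\eps$. The expected number of rounds that are not good is at most $2dB/\eps$.

\emph{The convex set.} Draw $\rho$ uniformly from $[\frac14-2\eps,\frac14+\eps]$, independently of everything else. Let
\[
K=\{p:\ip p{u_j}\le\rho\text{ for every phase $j$ whose signs have positive sum}\}.
\]
Given $\sigma$ and $\rho$, both the sequence and $K$ are fixed. Hence $\E S_{T,1}(\one_K)\le B$, and \eqref{eq:honest} gives
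\begin{equation}\label{eq:corr}
(2d+1)B\ge\frac14\sum_{t\le Nn}\E[-\sigma_t\one_K(p_t)].
\end{equation}
Let $K^{t,\pm}$ be the set obtained when $\sigma_t$ is replaced by $\pm1$. Then $K^{t,+}\subseteq K^{t,-}$, and $\sigma_t$ is independent of $(p_t,K^{t,+},K^{t,-})$. Therefore
\[
\E[-\sigma_t\one_K(p_t)]=\tfrac12\Pr[p_t\in K^{t,-}\setminus K^{t,+}].
\]

Call round $t$ \emph{pivotal} if the other signs in its phase sum to zero. If $t$ is a good round of phase $j$, then for every $i\ne j$,
\[
\ip{p_t}{u_j-u_i}\ge\tfrac18\|u_j-u_i\|_2^2-\eps\|u_j-u_i\|_2\ge s^2/16 .
\]
So $p_t\in K^{t,-}\setminus K^{t,+}$ whenever $t$ is good and pivotal and $\ip{p_t}{u_j}-s^2/16\le\rho<\ip{p_t}{u_j}$. On a good round this interval lies within the range of $\rho$, so it has probability $s^2/(48\eps)$. Let $q_t$ be the probability that $t$ is pivotal given $\sigma_1,\dots,\sigma_{t-1}$. The prediction $p_t$ depends only on these signs and on the learner's coins. Thus \eqref{eq:corr} gives
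\[
B\gtrsim\frac{s^2}\eps\sum_{t\le Nn}\E\big[q_t\one[t\text{ is good}]\big].
\]

Keep only the first $(n+1)/2$ rounds of each phase, which leaves at least $T/6$ rounds. At least $(n-1)/2$ signs of the phase follow each of them. Standard binomial estimates give $\E q_t\ge c_1/\sqrt n$ and $q_t\le c_2/\sqrt n$ for these rounds, with absolute constants $c_1,c_2>0$. Hence
\[
B\gtrsim\frac{s^2}{\eps\sqrt n}\Big(\frac{c_1T}6-\frac{2dc_2B}\eps\Big).
\]
If the bracket is less than $c_1T/12$, then $B\gtrsim\eps T$. Otherwise $B\gtrsim(s^2/\eps)\sqrt{NT}\gtrsim\eps T$ by \eqref{eq:param}.
\end{proof}

\section{Proofs from Section~\ref{sec:swap}}\label{app:swap}
\begin{proof}[Proof of Theorem~\ref{thm:swap-lb}]
Let $q=\lfloor T^{1/(d+2)}\rfloor$, $V=\{1/q,2/q,\dots,1\}^{d-2}$ and $N=|V|=q^{d-2}$. The actions are $(b,w,-\frac12\|w\|_2^2)$ for $b=\pm1$ and $w\in V$. The contexts $x_t$ cycle through $V$, and $y_t=(\sigma_t,x_t,1)$ with independent uniform signs $\sigma_t$. Scaling the actions into $\mathbb B$ and the outcomes into $\cC$ changes regret by a factor that depends only on $d$, so we omit it. The utility of action $(b,w)$ is
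\[
b\sigma_t-\tfrac12\|w-x_t\|_2^2+\tfrac12\|x_t\|_2^2 .
\]
Let $(b_t,w_t)$ be the best response to $p_t$. The events are the constant event and $\one[\pm(x_{t,i}-w_{t,i})>0]$ for $i\in[d-2]$. Let $R=\max_E\E R_T(A,E)$.

On the event indexed by $(i,\pm)$, consider the swap that moves $w_i$ one grid step in direction $\pm$. It gains at least $1/(2q^2)$ in each active round. So the number $X$ of rounds with $w_t\ne x_t$ satisfies $\E X\le4dq^2R$.

On the constant event, swap $b$ to the best sign in hindsight for each $w$. Since $\E b_t\sigma_t=0$,
\[
R\ge\sum_{w\in V}\E\Big|\sum_t\one[w_t=w]\sigma_t\Big|
\ge\sum_{w\in V}\E\Big|\sum_t\one[x_t=w]\sigma_t\Big|-\sum_{w\in V}\E\Big|\sum_t\big(\one[w_t=w]-\one[x_t=w]\big)\sigma_t\Big| .
\]
By Khintchine's inequality, the first sum on the right is at least $c\sqrt{NT}$ for an absolute constant $c>0$. The second involves $N$ martingales whose second moments add up to $2\E X$, so it is at most $\sqrt{2N\E X}$. Therefore
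\[
R\ge\sqrt N\Big(c\sqrt T-\sqrt{8dq^2R}\Big).
\]
So either $R\gtrsim T/q^2$ or $R\gtrsim\sqrt{NT}$. Both quantities are $\gtrsim T^{d/(d+2)}$.
\end{proof}

\end{document}
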